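# ON SOLVABILITY OF VARIATIONAL-LIKE INEQUALITIES AND THE LIPSCHITZ EQUIVALENCE OF HILBERT SPACE WITH A HALF-SPACE

Claude

*Autonomous unpublished manuscript*

We prove that every infinite-dimensional real Hilbert space is bi-Lipschitz homeomorphic to a closed half-space, and that its closed unit ball is bi-Lipschitz homeomorphic to its unit sphere. Both results hold in every real Banach space containing a complemented copy of $\ell^2$. It follows that Nirenberg's problem on expansive mappings has a negative answer even for Lipschitz mappings. In every infinite-dimensional real Hilbert space we also obtain an $\eta$-strongly monotone variational-like inequality with Lipschitz data that is solvable exactly when its right-hand side has norm at least one.

## 1. Introduction

Liu, Sun, Shim, and Kang [7] studied variational-like inequalities with a Lipschitz kernel $\eta$ and an $\eta$-strongly monotone operator. For a skew kernel, these assumptions make the solution unique and Lipschitz dependent on the right-hand side. To obtain existence, they add a diagonal concavity condition. It is natural to ask whether continuation can replace this condition: if the data are Lipschitz and the inequality is solvable for an open set of right-hand sides, is it solvable for all of them?

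This leads to the Lipschitz case of a problem of Nirenberg [9], who asked whether a continuous expansive self-mapping of a Hilbert space is onto when its range has an interior point. Chang and Li [3] gave a positive answer under differentiability assumptions. Morel and Steinlein [8] found a counterexample in $\ell^1$, Szczepański [10] gave a partial negative answer in Hilbert space, and Ives and Preiss [5] constructed a continuous counterexample there.

The Lipschitz case depends on whether a bi-Lipschitz homeomorphism can turn interior points into boundary points. Klee [6] showed that a homeomorphism can: the Hilbert ball is homeomorphic to its sphere. Benyamini and Sternfeld [2] proved that the sphere is a Lipschitz retract of the ball. Whether the two are Lipschitz, or even uniformly, homeomorphic has to our knowledge remained open; see [1, Chapter 9].

In this paper we construct a bi-Lipschitz homeomorphism of $\ell^2$ onto a closed half-space, and we use it to answer these questions. The idea is to write one Hilbert variable in polar coordinates $y=ra$ and to keep $r$ as the height in the half-space. The direction $a$ is stored in a second Hilbert space at scale $r$. That space releases a direction of its own, which is stored in a third space at scale $r/2$, and so on. Only neighbouring scales interact, so the distortion does not accumulate.

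Two classical ideas enter besides [2]. One is the parallel transport mapping on a Hilbert space of Lie-algebra-valued paths; see Terng and Thorbergsson [11]. The other is coordinate switching in infinite products, as used by Wong [12].

## 2. Preliminaries

All spaces are real. Let $H$ be a Hilbert space, let $T:H\to H$ and $\eta:H\times H\to H$ be mappings, and let $z^*\in H$. We consider the problem of finding $u\in H$ such that

$$\langle Tu-z^*,\eta(v,u)\rangle\ge 0,\quad \forall v\in H. \tag{2.1}$$

This is problem (2.3) of [7] with $D=H$, $A=0$, and $f=0$. The coercive bilinear form assumed in the theorems of [7] makes the underlying Banach space isomorphic to a Hilbert space.

**Definition 2.1.**

(1) $T$ is *$\eta$-strongly monotone* if there is $\xi>0$ such that $\langle Tu-Tv,\eta(u,v)\rangle\ge\xi\|u-v\|^2$ for all $u,v$.

(2) $T$ is *expansive* if $\|Tu-Tv\|\ge\|u-v\|$ for all $u,v$.

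(3) A mapping $f$ between metric spaces is *bi-Lipschitz* if there is $C\ge1$ such that $C^{-1}d(x,y)\le d(fx,fy)\le Cd(x,y)$ for all $x,y$. We write $M\simeq M'$ if there is a bi-Lipschitz mapping of $M$ onto $M'$.

Products of metric spaces carry the $\ell^2$-sum of the metrics. We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ with $C$ independent of the points and indices involved, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

**Definition 2.2.** A *Lipschitz isotopy* of a metric space $M$ is a family $(\Theta_t)_{0\le t\le1}$ of bijections of $M$ such that $\Theta_0$ is the identity and both $(t,x)\mapsto\Theta_t(x)$ and $(t,x)\mapsto\Theta_t^{-1}(x)$ are Lipschitz on $[0,1]\times M$.

**Remark 2.3.** If $(\Theta_t)$ and $(\Theta'_t)$ are Lipschitz isotopies and $\Lambda$ is a bi-Lipschitz bijection of $M$, then $(\Theta_t\Theta_t')$ and $(\Lambda^{-1}\Theta_t\Lambda)$ are Lipschitz isotopies.

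From now on $K=\ell^2$, and $S$ is the unit sphere of $K$.

**LEMMA 2.4** [2]. *There are a point $e\in S$ and a Lipschitz mapping $(t,a)\mapsto h_t(a)$ from $[0,1]\times S$ to $S$ such that $h_0(a)=e$ and $h_1(a)=a$ for all $a\in S$.*

Let $\mathfrak g$ be the space of skew-adjoint Hilbert–Schmidt operators on $K$, with the Hilbert–Schmidt norm. Put

$$G=L^2([0,1];\mathfrak g),$$

a separable infinite-dimensional Hilbert space. For $v\in G$, let $g_v$ be the absolutely continuous operator-valued solution of the linear equation

$$g_v'(s)=v(s)g_v(s),\qquad g_v(0)=I.$$

Each $g_v(s)$ is invertible, and $(g_v^*g_v)'=0$ because $v(s)$ is skew-adjoint. Hence $g_v(s)$ lies in the orthogonal group $O(K)$, which we equip with the operator norm distance. For $v,w\in G$ and $U\in O(K)$, define

$$\pi(v)=g_v(1),\qquad v*w=v+g_vwg_v^{-1},\qquad \overline w=-g_w^{-1}wg_w,\qquad w^U=U^{-1}wU,$$

where products are taken pointwise in $s$. Note that $\|\overline w\|=\|w^U\|=\|w\|$.

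**LEMMA 2.5.** *The space $G$ is a group under $*$, with neutral element $0$ and inverse $w\mapsto\overline w$. The mapping $\pi:G\to O(K)$ is a $1$-Lipschitz homomorphism, and $\pi(w^U)=U^{-1}\pi(w)U$. If $\|w_1\|,\|w_2\|\le R$, then for all $v_1,v_2\in G$ and $U_1,U_2\in O(K)$,*

$$
\begin{aligned}
\|v_1*w_1-v_2*w_2\|&\le(1+2R)\|v_1-v_2\|+\|w_1-w_2\|,\\
\|\overline{w_1}-\overline{w_2}\|&\le(1+2R)\|w_1-w_2\|,\\
\|w_1^{U_1}-w_2^{U_2}\|&\le\|w_1-w_2\|+2R\|U_1-U_2\|_{\rm op}.
\end{aligned}\tag{2.2}
$$

*Proof.* Differentiation and uniqueness for the linear equation give

$$g_{v*w}=g_vg_w,\qquad g_{\overline w}=g_w^{-1},\qquad g_{w^U}=U^{-1}g_wU.$$

Since $v\mapsto g_v$ is injective, the algebraic assertions follow. Next, $(g_{v_2}^{-1}g_{v_1})'=g_{v_2}^{-1}(v_1-v_2)g_{v_1}$, so

$$\sup_s\|g_{v_1}(s)-g_{v_2}(s)\|_{\rm op}\le\int_0^1\|v_1(s)-v_2(s)\|_{\rm op}\,ds\le\|v_1-v_2\|. \tag{2.3}$$

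In particular, $\pi$ is $1$-Lipschitz. Conjugation by an orthogonal operator is an isometry of $\mathfrak g$, and

$$\|U_1AU_1^{-1}-U_2AU_2^{-1}\|_{\mathfrak g}\le2\|U_1-U_2\|_{\rm op}\|A\|_{\mathfrak g},\quad \forall A\in\mathfrak g.$$

Applying this pointwise in $s$ and using (2.3), we obtain (2.2). $\square$

No bound on $v_1$ or $v_2$ is needed in (2.2). Thus $v*w$ is globally Lipschitz in $(v,w)$ as long as the right factor stays bounded.

**LEMMA 2.6.** *There is a bounded Lipschitz mapping $w:S\to G$ such that $\pi(w(a))e=a$ for all $a\in S$.*

*Proof.* Let $b,c\in S$ satisfy $\|b-c\|\le1$, and let $\theta\in[0,\pi/3]$ be the angle between them. Define $\omega(b,c)\in\mathfrak g$ by

$$\omega(b,c)x=\frac{\theta}{\sin\theta}\big(\langle x,b\rangle c-\langle x,c\rangle b\big),$$

where the quotient is $1$ at $\theta=0$. This operator is a bounded Lipschitz function of $(b,c)$. Its exponential is the rotation of the span of $b$ and $c$ that takes $b$ to $c$. Regarding $\omega(b,c)$ as a constant element of $G$, we therefore have $\pi(\omega(b,c))b=c$.

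By Lemma 2.4, there is $n$ such that $\|h_{i/n}(a)-h_{(i-1)/n}(a)\|\le1$ for all $a\in S$ and $1\le i\le n$. Put

$$\omega_i(a)=\omega\big(h_{(i-1)/n}(a),h_{i/n}(a)\big),\qquad w(a)=\omega_n(a)*\cdots*\omega_1(a).$$

Then $\pi(w(a))e=a$. The mapping $w$ is Lipschitz by (2.2), and it is bounded because $S$ is bounded. $\square$

The next lemma is the key step. It exchanges an external point of $S$ for one stored in $G$.

**LEMMA 2.7.** *There are a Lipschitz isotopy $(\Theta_t)$ of $S\times G$ and Lipschitz mappings $F,\widehat F:G\to S$ such that*

$$\Theta_1(a,v)=(b,\widehat v)\quad\Longrightarrow\quad b=F(v)\ \text{ and }\ a=\widehat F(\widehat v). \tag{2.4}$$

*Proof.* Let $w$ be as in Lemma 2.6, and put $F(v)=\pi(v)^{-1}e$.

*Step 1: an exchange mapping.* Define

$$E(a,v)=\big(F(v),\ v*w(F(v))*\overline{w(a)}\,\big).$$

By Lemma 2.5, $F$ and $E$ are Lipschitz. Since $\pi(w(c))^{-1}c=e$ for all $c\in S$,

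$$F\big(v*w(F(v))*\overline{w(a)}\,\big)=\pi(w(a))\,\pi(w(F(v)))^{-1}F(v)=a. \tag{2.5}$$

It follows that $E^2$ is the identity. Hence $E$ is a bi-Lipschitz bijection of $S\times G$.

*Step 2: an isotopy whose final mapping has the same first coordinate as $E$.* Define

$$A_t(c,v)=\big(c,\ v*(t\,w(c))^{\pi(v)}\big),$$

where $t\,w(c)$ is the scalar multiple in $G$. If $A_t(c,v)=(c,\widetilde v)$, then

$$\pi(\widetilde v)=\pi(t\,w(c))\,\pi(v). \tag{2.6}$$

Consequently $v$ is recovered from $(c,\widetilde v)$ by

$$U=\pi(t\,w(c))^{-1}\pi(\widetilde v),\qquad v=\widetilde v*\overline{(t\,w(c))^U}. \tag{2.7}$$

Conversely, for any $(c,\widetilde v)$, the element $v$ given by (2.7) satisfies $\pi(v)=U$, and hence $A_t(c,v)=(c,\widetilde v)$. Thus $A_t$ is a bijection. The right factors in the definition of $A_t$ and in (2.7) are bounded, and by Lemma 2.5 they are Lipschitz in all the variables. By (2.2), $(A_t)$ is a Lipschitz isotopy.

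The mapping $\Lambda(a,v)=(\pi(v)a,v)$ is a bi-Lipschitz bijection of $S\times G$. Hence $\Psi_t=\Lambda^{-1}A_t\Lambda$ is a Lipschitz isotopy. Writing $c=\pi(v)a$ and using (2.6), we find that the first coordinate of $\Psi_1(a,v)$ is

$$\pi(v)^{-1}\pi(w(c))^{-1}c=\pi(v)^{-1}e=F(v).$$

*Step 3: correction of the second coordinate.* By Steps 1 and 2, the bi-Lipschitz bijection $E\Psi_1^{-1}$ preserves the first coordinate. So

$$E\Psi_1^{-1}(b,v)=(b,\varphi_b(v)),$$

where each $\varphi_b$ is a bijection of $G$, and both $\varphi_b(v)$ and $\varphi_b^{-1}(v)$ are Lipschitz in $(b,v)$. By Lemma 2.4,

$$\Xi_t(b,v)=\big(b,\ \varphi_e^{-1}(\varphi_{h_t(b)}(v))\big)$$

is a Lipschitz isotopy. Put $\Theta_t=\Xi_t\Psi_t$. Then $\Theta_1=(\mathrm{id}\times\varphi_e^{-1})E$, and (2.5) gives (2.4) with $\widehat F=F\circ\varphi_e$. $\square$

## 3. Equivalence and solvability theorems

In this section, $X$ is a Banach space containing a complemented subspace isomorphic to $\ell^2$. Examples are all infinite-dimensional Hilbert spaces and $L^p[0,1]$ for $1<p<\infty$. Such a space is isomorphic to $X_0\oplus\ell^2$ for some $X_0$. It is therefore isomorphic to $X\oplus\mathbb R$ and to one of its closed hyperplanes. Since all closed hyperplanes of a Banach space are mutually isomorphic, $X$ is isomorphic to each of them.

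**THEOREM 3.1.** *Let $X$ be a Banach space containing a complemented copy of $\ell^2$. Then $X\simeq X\times[0,\infty)$. Consequently, $X$ is bi-Lipschitz homeomorphic to each of its closed half-spaces.*

*Proof.* Let $Z=\ell^2(\mathbb Z;G)$. Both $Z$ and $Z\times K$ are isometric to $\ell^2$. It suffices to construct a bi-Lipschitz bijection

$$\Phi:Z\times K\longrightarrow Z\times[0,\infty)$$

and take its product with the identity of $X_0$. Let $\Theta_t$, $F$, and $\widehat F$ be as in Lemma 2.7, and put $\rho_i=2^{-i}$ for $i\in\mathbb Z$.

*Step 1: definition of $\Phi$.* Let $z\in Z$, $a\in S$, and $r>0$. Write $z=(\rho_iv_i)_{i\in\mathbb Z}$. Choose $j$ with $\rho_{j+1}\le r\le\rho_j$, and set $t=r/\rho_{j+1}-1\in[0,1]$. Define

$$
\begin{aligned}
\widehat v_i&=v_i &&(i<j),\\
(a_j,\widehat v_j)&=\Theta_t(a,v_j),\\
(a_i,\widehat v_i)&=\Theta_1(a_{i-1},v_i) &&(i>j),
\end{aligned}\tag{3.1}
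$$

and let $\widehat z=(\rho_i\widehat v_i)_{i\in\mathbb Z}$. When $r=\rho_{j+1}$, the two possible choices are the index $j$ with $t=0$ and the index $j+1$ with $t=1$. They give the same $\widehat z$, because $\Theta_0$ is the identity.

Since $\Theta_t$ is Lipschitz in $t$ and starts at the identity, $\|\widehat v_i-v_i\|\lesssim1$. Therefore

$$\|\widehat z-z\|\lesssim\Big(\sum_{i\ge j}\rho_i^2\Big)^{1/2}\lesssim r. \tag{3.2}$$

In particular, $\widehat z\in Z$. Set

$$\Phi(z,ra)=(\widehat z,r),\qquad \Phi(z,0)=(z,0).$$

*Step 2: $\Phi$ is bijective.* Fix $r>0$, the corresponding $j$ and $t$, and $\widehat z=(\rho_i\widehat v_i)\in Z$. By (2.4), any solution of (3.1) must satisfy

$$
\begin{aligned}
a_i&=\widehat F(\widehat v_{i+1}) &&(i\ge j),\\
(a,v_j)&=\Theta_t^{-1}(a_j,\widehat v_j),\\
v_i&=\text{the second coordinate of }\Theta_1^{-1}(a_i,\widehat v_i) &&(i>j),
\end{aligned}\tag{3.3}
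$$

as well as $v_i=\widehat v_i$ for $i<j$. This proves injectivity.

Conversely, define $a_i$, $a$, and $v_i$ by these formulas. For $i>j$, the first coordinate of $\Theta_1^{-1}(a_i,\widehat v_i)$ is $\widehat F(\widehat v_i)=a_{i-1}$, again by (2.4). Hence (3.1) holds. Then (3.2) holds too, so $z=(\rho_iv_i)$ belongs to $Z$. This proves surjectivity.

*Step 3: estimates on one shell.* Consider two points of

$$M_j=Z\times\{y\in K:\rho_{j+1}\le\|y\|\le\rho_j\},$$

and let $\Delta$ denote the difference of corresponding quantities. Note that $\rho_j|\Delta t|=2|\Delta r|$. By (3.1),

$$\|\Delta a_j\|+\|\Delta\widehat v_j\|\lesssim|\Delta t|+\|\Delta a\|+\|\Delta v_j\|.$$

For $i>j$, we have $a_i=F(v_i)$ by (2.4), and so

$$\|\Delta a_i\|\lesssim\|\Delta v_i\|,\qquad \|\Delta\widehat v_i\|\lesssim\|\Delta a_{i-1}\|+\|\Delta v_i\|.$$

Multiply the estimates of index $i$ by $\rho_i$ and sum the squares. Since $\rho_{i-1}=2\rho_i$, we get

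$$\|\Delta\widehat z\|\lesssim\|\Delta z\|+\rho_j\|\Delta a\|+|\Delta r|. \tag{3.4}$$

In the other direction, (3.3) gives

$$
\begin{aligned}
\|\Delta a\|+\|\Delta v_j\|&\lesssim|\Delta t|+\|\Delta\widehat v_j\|+\|\Delta\widehat v_{j+1}\|,\\
\|\Delta v_i\|&\lesssim\|\Delta\widehat v_i\|+\|\Delta\widehat v_{i+1}\|\qquad(i>j).
\end{aligned}
$$

The same summation yields

$$\|\Delta z\|+\rho_j\|\Delta a\|\lesssim\|\Delta\widehat z\|+|\Delta r|. \tag{3.5}$$

On $M_j$ we have $\|\Delta(ra)\|\asymp|\Delta r|+\rho_j\|\Delta a\|$. By (3.4) and (3.5), $\Phi$ is thus a bi-Lipschitz mapping of $M_j$ onto $Z\times[\rho_{j+1},\rho_j]$, with constants independent of $j$.

*Step 4: global estimates.* Let $p,p'\in Z\times K$. If the segment $[p,p']$ misses $Z\times\{0\}$, then $\|y\|$ is a convex function with positive minimum on it. The segment therefore splits into finitely many subsegments, each contained in one shell. Adding the estimates of Step 3 gives

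$$\|\Phi(p)-\Phi(p')\|\lesssim\|p-p'\|.$$

If the segment contains a point $p_0=(z_0,0)$ and $p=(z,y)$, then (3.2) gives

$$\|\Phi(p)-\Phi(p_0)\|\lesssim\|z-z_0\|+\|y\|\lesssim\|p-p_0\|.$$

The same holds for $p'$, and we add the two inequalities. Hence $\Phi$ is Lipschitz.

The set $Z\times[0,\infty)$ is also convex. The same argument, with the slabs $Z\times[\rho_{j+1},\rho_j]$ in place of the shells, shows that $\Phi^{-1}$ is Lipschitz. $\square$

**THEOREM 3.2.**

(a) *Let $X$ be a Banach space containing a complemented copy of $\ell^2$. There is a bi-Lipschitz mapping $T:X\to X$ such that $Tx=x$ whenever $\|x\|\ge1$, and $X\setminus T(X)$ is a nonempty open set.*

(b) *Every infinite-dimensional Hilbert space $H$ admits a bi-Lipschitz mapping onto $\{x\in H:\|x\|\ge1\}$.*

*Proof.* (a) Let $f:X\to X\times[0,\infty)$ be a bi-Lipschitz bijection. Define a self-mapping of $X\times[0,\infty)$ by

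$$\kappa(x,r)=\Big(x,\ r+\tfrac12\max\{0,\,1-\|x\|-r\}\Big).$$

Its second coordinate is Lipschitz in $x$ and increases in $r$ with slope $1/2$ or $1$. Hence $\kappa$ is bi-Lipschitz. It is the identity outside a bounded set, and its range omits $(0,0)$.

Thus $T_0=f^{-1}\kappa f$ is bi-Lipschitz, is not onto, and is the identity on $\{\|x\|\ge R\}$ for some $R>0$. Put $Tx=T_0(Rx)/R$. The range of $T$ is complete, so its complement is open.

(b) Fix a unit vector $p\in H$. By Theorem 3.1, there is a bi-Lipschitz mapping $f$ of $H$ onto $P=\{x:\langle x,p\rangle\le1/2\}$. After translating the variable, we may assume $f(0)=0$, so that $\|f(x)\|\asymp\|x\|$.

Let $\iota(x)=x/\|x\|^2$ for $x\ne0$, and let $\iota(0)=0$. For nonzero $x$ and $y$,

$$\|\iota x\|=\frac1{\|x\|},\qquad \|\iota x-\iota y\|=\frac{\|x-y\|}{\|x\|\,\|y\|}.$$

These identities show that $\iota f\iota$ is bi-Lipschitz. Its range is $\iota(P)=\{y:\|y-p\|\ge1\}$. Subtracting $p$ gives the required mapping. $\square$

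We now answer the continuation question for (2.1).

**THEOREM 3.3.** *Let $H$ be an infinite-dimensional Hilbert space. There are Lipschitz mappings $T:H\to H$ and $\eta:H\times H\to H$ with the following properties.*

(a) *$T$ is $\eta$-strongly monotone, and $\eta(u,v)=-\eta(v,u)$ for all $u,v\in H$.*

(b) *If $\|z^*\|\ge1$, then (2.1) has a unique solution, which is a Lipschitz function of $z^*$.*

(c) *If $\|z^*\|<1$, then (2.1) has no solution.*

*Proof.* Let $T$ be the mapping of Theorem 3.2(b), and put $\eta(u,v)=Tu-Tv$. Then $\eta$ is Lipschitz and skew, and

$$\langle Tu-Tv,\eta(u,v)\rangle=\|Tu-Tv\|^2\asymp\|u-v\|^2.$$

This proves (a).

If $u$ solves (2.1), then the linear functional $\langle Tu-z^*,\cdot\rangle$ is bounded below on $T(H)=\{x:\|x\|\ge1\}$. Hence it vanishes, and $Tu=z^*$. Conversely, $Tu=z^*$ implies (2.1). Since $T^{-1}$ is Lipschitz on $T(H)$, both (b) and (c) follow. $\square$

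Let $B_X$ and $S_X$ denote the closed unit ball and the unit sphere of $X$.

**THEOREM 3.4.** *Let $X$ be a Banach space containing a complemented copy of $\ell^2$. Then $B_X\simeq S_X$.*

*Proof.* For $a,b\in S_X$ and $r,s\ge0$, we have

$$\|ra-sb\|\asymp|r-s|+\sqrt{rs}\,\|a-b\|. \tag{3.6}$$

Indeed, for $r\ge s$ this follows from $0\le\sqrt{rs}-s\le r-s$ and

$$r-s\le\|ra-sb\|\le r-s+s\|a-b\|,\qquad s\|a-b\|\le2\|ra-sb\|.$$

Let $Y=X\oplus_2\mathbb R$ and $N=(0,1)\in S_Y$. The stereographic mapping

$$\sigma(x)=\frac{(2x,\ \|x\|^2-1)}{1+\|x\|^2}$$

is a bijection of $X$ onto $S_Y\setminus\{N\}$. Apply (3.6) to its first coordinate, and use the chordal distance formula on the Euclidean circle. This gives

$$\|\sigma(ra)-\sigma(sb)\|\asymp\frac{|r-s|+\sqrt{rs}\,\|a-b\|}{\sqrt{(1+r^2)(1+s^2)}}\asymp\frac{\|ra-sb\|}{\sqrt{(1+r^2)(1+s^2)}}. \tag{3.7}$$

Take a nonzero $\lambda\in X^*$. By Theorem 3.1, there is a bi-Lipschitz mapping $f$ of $X$ onto $\{\lambda\ge0\}$ with $f(0)=0$. Since $\|f(x)\|\asymp\|x\|$, (3.7) shows that $\sigma f\sigma^{-1}$ is bi-Lipschitz. It extends continuously by $N\mapsto N$. Therefore

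$$S_Y\simeq S_Y^+:=\{(x,t)\in S_Y:\lambda(x)\ge0\}.$$

A linear isomorphism $J$ between Banach spaces induces the bi-Lipschitz bijection $y\mapsto Jy/\|Jy\|$ between their unit spheres. As $Y$ is isomorphic to $X$, we get $S_Y\simeq S_X$.

The kernel of $(x,t)\mapsto\lambda(x)$ is a closed hyperplane of $Y$, so it is also isomorphic to $X$. Hence there is an isomorphism $J:Y\to X\oplus_1\mathbb R$ whose last coordinate is $\lambda(x)$. It gives

$$S_Y^+\simeq\{(x,1-\|x\|):x\in B_X\}\simeq B_X.$$

Combining these equivalences proves the theorem. $\square$

**COROLLARY 3.5.** *Let $X$ be a Banach space containing a complemented copy of $\ell^2$. There is a Lipschitz mapping $V:B_X\to B_X$ such that $V^2$ is the identity and $\inf_{x\in B_X}\|Vx-x\|>0$. If $X$ is moreover a Hilbert space, then any point of $B_X$ can be sent to any other by a bi-Lipschitz bijection of $B_X$, with constants independent of the two points.*

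*Proof.* Let $q:B_X\to S_X$ be a bi-Lipschitz bijection, and put $Vx=q^{-1}(-q(x))$. Then $V$ is a Lipschitz involution, and

$$2=\|q(Vx)-q(x)\|\le\operatorname{Lip}(q)\,\|Vx-x\|.$$

In a Hilbert space, the orthogonal operators $U$ act transitively on $S_X$, and the mappings $q^{-1}Uq$ prove the second assertion. $\square$

**Remark 3.6.** A suitable multiple of the mapping in Theorem 3.2(a) is Lipschitz and expansive. Its range contains the exterior of a ball, yet it is not onto. This strengthens the counterexample of Ives and Preiss [5] from continuous to Lipschitz mappings, and shows that Lipschitz continuity cannot replace differentiability in the theorem of Chang and Li [3]. In Hilbert space, Theorem 3.4 is the Lipschitz form of Klee's theorem [6]. Corollary 3.5 complements the known fact that an involution of a closed convex set has a fixed point when its Lipschitz constant is less than $2$; see [4]. Our construction uses the transitive action of $O(K)$ on $S$, and it does not cover spaces without a complemented copy of $\ell^2$, such as $c_0$ and $\ell^p$ for $p\ne2$.
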